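# What Can Noise Factors Price? Persistent Loadings, Recovery of the Conditional SDF, and a Square-Root Limit to Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether a stochastic discount factor (SDF) can be learned from *noise factors*, which have zero risk premia and are uncorrelated with each other and with every priced shock. We study $P$ such factors whose hidden loadings on a fixed number $K$ of i.i.d. priced shocks have mean zero and a common, unknown geometric autocorrelation. Let $T$ be the sample size, let $s\le1$ be the variance scale of the loadings, and put $n=s^2P$. We obtain three results. First, under moment, non-degeneracy and weak-dependence conditions, an explicit portfolio of noise factors, tuned with $K$ and $n$, recovers the true conditional SDF. With high probability, its squared Hansen–Jagannathan distance is of order $1/T+1/\sqrt n$ if $K\ge2$, and $1/T+1/n$ if $K=1$. Second, both rates are minimax optimal. In a Gaussian economy with $K\ge2$, no estimator improves on the order $1/\sqrt n$, even with known parameters and an arbitrarily long history. Third, consider $N$ stocks whose characteristics are redrawn at random dates and whose betas are any measurable function of those characteristics, subject to moment and rank bounds. Then $N$ random Fourier factors, in the high-frequency limit where they become pure noise, attain the minimax rate among all procedures that use the entire panel.

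## 1 Introduction

Large factor models estimate the SDF from thousands of characteristic-managed portfolios (Didisheim et al., 2024), many of which look like noise. Xiong (2026) shows that, for i.i.d. Gaussian factor returns, a large block of unpriced factors acts on the ridge estimator as an extra penalty and contributes almost nothing out of sample. That paper also builds noise factors from U.S. data, by raising the frequency of random Fourier features (RFF) until the risk premia disappear, and finds that adding them lowers performance.

A factor of this kind is a portfolio with essentially random weights. In any month it has some accidental exposure to the priced shocks. Because characteristics change slowly, the accident tends to recur in the following month. Over a long sample the exposure averages to zero, so the factor's mean and its covariances with the priced shocks reveal nothing.

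We ask three questions about these exposures. First, can noise factors alone deliver the true SDF? Second, how accurately can any estimator do so, and how weak may the exposures be? Third, how much is lost by using noise factors in place of the stock-level characteristics?

### 1.1 Main Results

We assume a fixed number $K$ of i.i.d. priced shocks. The loadings on them are hidden and have autocorrelation $\rho^{l}$ at lag $l$, for some unknown $\rho\in(0,1)$. We also impose moment, non-degeneracy and weak-dependence conditions (Assumptions 1 and 2). The loadings may change substantially every month, and no observable instrument tracks them.

Our first result is **recovery from noise** (Theorem 1). The entries near the diagonal of the factors' $T\times T$ Gram matrix reveal the priced shocks within short blocks of months, up to one rotation per block. The *chained estimator* aligns these rotations, estimates the prices of risk, and trades a portfolio of noise factors. Given $K$ and the effective size $n$, its squared pricing error is of order $1/T+1/\sqrt n$, which improves to $1/T+1/n$ when $K=1$.

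Our second result is a **square-root limit to learning** (Theorem 2). Neither rate can be improved, even in a Gaussian economy. With two or more priced shocks, small rotation errors accumulate over time, so about $\sqrt n$ months of history already give the best possible order of error.

Our third result is the **minimax optimality of noise factors** (Corollary 1). It concerns a stock panel in which characteristics stay constant between random updates and betas are an unrestricted function of them, apart from moment and rank bounds. No procedure has a better worst-case rate than the chained estimator applied to pure-noise factors. The rate depends neither on the number of characteristics nor on any smoothness of the betas.

These results have three implications for the Gaussian version of the model.

(i) **Role of noise factors.** With $K\ge2$ and loadings of order one, additional noise factors lower the order of the best attainable error until $P\asymp T^2$.

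(ii) **Role of weak factors.** Consistent pricing is possible exactly when $T\to\infty$ and $s\sqrt P\to\infty$.

(iii) **Ridge.** With $K\ge2$ and $P\to\infty$, ridge regression with a fixed penalty per factor, positive or negative, does not recover the SDF (Proposition 2).

### 1.2 Comparison to Prior Work

#### 1.2.1 Large Factor Models

The analyses of Kobak et al. (2020), Tsigler and Bartlett (2023), Xiong (2026) and Zhao (2026) assume independent observations. There, a block of noise features contributes roughly a multiple of the identity to the Gram matrix, and the question is whether to tolerate or offset it. Our factors have the same means and covariance matrix as such a block but are dependent over time. We therefore do not contradict these theorems. We show that the conclusion about noise factors reverses once their loadings persist.

Kelly et al. (2026) represent large factor models through the Gram matrix that we use. Nagel (2025) observes that persistent predictors make RFF similarity a measure of closeness in time, which turns market-timing forecasts into momentum strategies. The band structure of our Gram matrix is a cross-sectional version of that observation. Our contribution is to show that the band determines the SDF, and to find the optimal rate.

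#### 1.2.2 Latent Factors with Time-Varying Loadings

Existing estimators tie the loadings to something stable. Principal components require constant loadings (Connor and Korajczyk, 1986), or limited variation around constant loadings of full rank (Bates et al., 2013; Mikkelsen et al., 2019). Local principal components require loadings that are nearly constant within a window (Su and Wang, 2017; Zaffaroni, 2025). Kelly et al. (2019) and Fan and Liao (2022) require observable characteristics or weights that are correlated with the loadings.

None of these conditions holds for mean-zero autoregressive loadings with fixed $\rho<1$. We know of no earlier consistent SDF estimator or minimax rate for this case.

### 1.3 Additional Literature

Several of our tools are classical. Identifying factors from off-diagonal blocks and vanishing minors goes back to factor analysis (Anderson and Rubin, 1956). Completing a low-rank matrix by aligning overlapping blocks appears in Bishop and Yu (2014).

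The lower bound uses a slowly varying rotation, the idea behind the Mermin–Wagner theorem (Mermin and Wagner, 1966; Pfister, 1981). Abbe et al. (2018) study the same obstruction in group synchronization. In our problem the pairwise rotations are not observed, and the risk premium acts as a weak external field. The balance between these two features produces the square root.

### 1.4 Mathematical Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_q$ for the $L^q$ norm, and $\|v\|_A^2=v^\top Av$. The matrix $[A]_K$ is the best rank-$K$ approximation of $A$, and $A^\dagger$ is its pseudoinverse. We set $\operatorname{sym}(A)=(A+A^\top)/2$ and $\operatorname{pol}(A)=A(A^\top A)^{-1/2}$.

The relations $\lesssim$ and $\asymp$ hide factors that depend only on the *model constants*. These are $K$, $\rho$, and the bounds in Assumptions 1 and 2. They never depend on $T$, $P$, $N$ or $s$.

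## 2 Model

### 2.1 Preliminary: Factors with Hidden Loadings

For $t\in\mathbb Z$, the $P\times1$ vector of factor excess returns is
$$
F_t=\sqrt s\,B_tf_t+\sigma_tu_t. \tag{1}
$$
Here $f_t\in\mathbb R^K$ contains the priced shocks, $B_t$ is a $P\times K$ matrix of loadings, $u_t$ is idiosyncratic, $\sigma_t$ is a common volatility, and $s\in(0,1]$. Write $x_t=(f_t^\top,\sigma_t)^\top$ and $Y_t=[B_t,u_t]$. Investors' information $\mathcal I_T$ contains all variables dated $T$ or earlier, together with $B_{T+1}$.

**Assumption 1** (Priced shocks). The vectors $x_t$ are i.i.d., independent of all other primitives, and have finite moments of every order. For some $c_0$, we have $\mathbb P(|v^\top f_t|\le y)\le c_0y$ for all unit vectors $v$ and all $y>0$.

Let $\mu=\mathbb E f_t$ and $\Psi=\mathbb E f_tf_t^\top$. Assumption 1 implies $\lambda_{\min}(\Psi)\gtrsim1$.

**Assumption 2** (Persistent loadings). We have $\mathbb E[u_{T+1}\mid\mathcal I_T]=0$. There are $\rho,\varrho\in(0,1)$ and $\bar P\ge1$ such that the matrices
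$$
\Xi_{t\tau}:=P^{-1}Y_t^\top Y_\tau-\rho^{|t-\tau|}\operatorname{diag}(I_K,0),\qquad t\ne\tau,
$$
satisfy two conditions.

(i) Every entry has mean zero and $L^q$ norm at most $c_q\bar P^{-1/2}$, for each $q\ge2$.

(ii) An entry of $\Xi_{t\tau}$ and an entry of $\Xi_{t'\tau'}$ have covariance at most $c_1\bar P^{-1}\varrho^{h}$ in absolute value. Here $h$ is the distance between the time intervals spanned by $\{t,\tau\}$ and $\{t',\tau'\}$.

The *effective size* of the factor set is $n:=s^2\bar P$. The identity matrix in Assumption 2 is a normalization, since any fixed positive definite matrix can be absorbed into $f_t$. We have two designs in mind.

**Design A (independent factors).** The rows $(b_{p,t},u_{p,t})_{t}$ of $Y_t$ are i.i.d. across $p$. Each is a stationary, mean-zero, geometrically strongly mixing process with all moments finite. We have $\mathbb E\,b_{p,t}b_{p,\tau}^\top=\rho^{|t-\tau|}I_K$, and the $u_{p,t}$ are i.i.d. and independent of the loadings. In the *Gaussian case*, $b_{p,t}$ is a Gaussian AR(1) process, $u_{p,t}\sim\mathcal N(0,1)$, $\sigma_t=1$ and $f_t\sim\mathcal N(\mu,I_K)$.

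**Design B (noise factors from a stock panel).** There are $N$ stocks. The characteristic vector $Z_{i,t}$ is known at the start of month $t$. It consists of finitely many groups, each of arbitrary dimension. Each month, independently across stocks and groups, group $j$ is redrawn from a nonatomic law with probability $\pi_j\in(0,1)$, and otherwise stays unchanged. The process is stationary. Stock returns and factors are
$$
R_{i,t}=\sqrt s\,g(Z_{i,t})^\top f_t+\sigma_t\varepsilon_{i,t},\qquad F_{p,t}=N^{-1/2}\sum_{i=1}^N\phi_p(Z_{i,t})R_{i,t}.
$$
The function $g$ is measurable, with $\mathbb E\,gg^\top=I_K$. The $\varepsilon_{i,t}$ are i.i.d., centered and independent of everything else. Both $g(Z_{i,t})$ and $\varepsilon_{i,t}$ have all moments finite.

The feature values $\phi_p(z)$ are bounded, have mean zero and variance one, and are i.i.d. across $p$ and across distinct $z$. This is the limit as $\gamma\to\infty$ of the RFF $\sqrt2\cos(\gamma\,\omega_p^\top z)$ with $\omega_p\sim\mathcal N(0,I)$; see Appendix A. In this design $\mathcal I_T$ also contains the characteristics and feature values for month $T+1$.

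**Proposition 1.** *Design A satisfies Assumption 2 with $\bar P=P$. Design B satisfies it with $\bar P=\min\{N,P\}$ and $\rho=\prod_j(1-\pi_j)$. In both designs, $\mathbb EF_t=0$, $\mathbb EF_tf_t^\top=0$, and $\operatorname{Cov}(F_t)$ is a multiple of $I_P$.*

Every fixed portfolio of these factors thus has zero risk premium, and the population ridge coefficient is zero at every positive penalty.

### 2.2 SDF Estimation and the Chained Estimator

#### 2.2.1 The SDF Estimation Problem

The true SDF is
$$
M^*=1-\theta^{*\top}f_{T+1},\qquad \theta^*=\Psi^{-1}\mu.
$$
Conditional on $\mathcal I_T$, it prices $f_{T+1}$ and $F_{T+1}$, and in Design B it prices every stock. The econometrician observes only $F_1,\dots,F_T$, chooses $\hat\beta\in\mathbb R^P$, and reports $\hat M=1-\hat\beta^\top F_{T+1}$. The pricing error is
$$
\begin{aligned}
\delta^2(\hat\beta)&:=\mathbb E[(\hat M-M^*)^2\mid\mathcal I_T]\\
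&=\big\|\sqrt s\,B_{T+1}^\top\hat\beta-\theta^*\big\|_\Psi^2+\mathbb E[\sigma_t^2]\,\mathbb E[(\hat\beta^\top u_{T+1})^2\mid\mathcal I_T].
\end{aligned}\tag{2}
$$

If $M^*$ prices an excess return $R$, then Cauchy–Schwarz gives $|\mathbb E[\hat MR\mid\mathcal I_T]|\le\delta\,\mathbb E[R^2\mid\mathcal I_T]^{1/2}$. Equality holds at $R=\hat M-M^*$. Hence $\delta$ is the conditional distance of Hansen and Jagannathan (1997) for any set of correctly priced test assets that includes $f_{T+1}$ and $F_{T+1}$.

#### 2.2.2 The Chained Estimator

Let $G_{t\tau}=F_t^\top F_\tau/P$. By Assumption 2, $G_{t\tau}\approx s\rho^{|t-\tau|}f_t^\top f_\tau$ for $t\ne\tau$. This signal decays with the lag, so only a band around the diagonal is useful. We never use the diagonal itself, which carries the idiosyncratic variance.

Fix $L=\ell_0K$, where $\ell_0$ is the absolute constant specified in Appendix B.2. Counting backward from $T$, define the blocks $I_j=\{T-jL+1,\dots,T-(j-1)L\}$. The number of blocks used for estimating the prices of risk is
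$$
m=\min\{\lfloor T/L\rfloor-2,\ \lceil\sqrt n\,\rceil\}\ \text{ if }K\ge2,\qquad m=\min\{\lfloor T/L\rfloor-2,\ \lceil n\rceil\}\ \text{ if }K=1.
$$

**Definition 1** (Chained estimator).

*Step 1: persistence.* In each block $j\le m$, label the first $2K+2$ months
$$
\tau_1<\dots<\tau_K<t_0<\tau_0<t_1<\dots<t_K.
$$
Put $D_j=\det(G_{t_a\tau_b})_{a,b=0}^K$ and $C_j=G_{t_0\tau_0}\det(G_{t_a\tau_b})_{a,b=1}^K$. Set
$$
\hat\rho=\Big(1-\frac{\sum_{j\le m}C_jD_j}{\sum_{j\le m}C_j^2}\Big)^{-1/2}.
$$

*Step 2: local shocks.* For $j\ne k$, let $H_{jk}=(\hat\rho^{-|t-\tau|}G_{t\tau})_{t\in I_j,\,\tau\in I_k}$. For $j\le m$, choose $U_j\in\mathbb R^{L\times K}$ such that
$$
U_jU_j^\top=[\Gamma_j]_K,\qquad \Gamma_j=\operatorname{sym}\big(H_{j,j+1}[H_{j+2,j+1}]_K^\dagger H_{j+2,j}\big).
$$

*Step 3: alignment.* Set
$$
O_j=\operatorname{pol}\big(U_j^\dagger H_{j,j+1}(U_{j+1}^\dagger)^\top\big),\qquad \Pi_j=O_1\cdots O_{j-1},\qquad X_j=U_j\Pi_j^\top,
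$$
with $\Pi_1=I_K$.

*Step 4: pricing.* Set
$$
\hat\theta=\Big(\sum_{j\le m}X_j^\top X_j\Big)^{-1}\sum_{j\le m}X_j^\top\mathbf 1,\qquad a=\operatorname{diag}\big(\hat\rho^{-(T+1-t)}\big)_{t\in I_1}X_1(X_1^\top X_1)^{-1}\hat\theta.
$$
The estimator is $\hat\beta^{\rm ch}=P^{-1}\sum_{t\in I_1}a_tF_t$. It is set to zero if any operation is undefined.

Each $U_j$ is determined only up to right multiplication by an orthogonal matrix $Q_j$. Changing these choices replaces every $X_j$ by $X_jQ_1$ and leaves $\hat\beta^{\rm ch}$ unchanged.

The traded portfolio is a combination of the last $L$ factor-return vectors. The longer history serves only to determine which combination to hold.

## 3 Theoretical Results: Pricing Error Bounds

Define
$$
r_K(T,n)=\begin{cases}\min\{1,\ 1/T+1/n\},&K=1,\\ \min\{1,\ 1/T+1/\sqrt n\},&K\ge2.\end{cases}
$$

### 3.1 Main Results: Matching Upper and Lower Bounds

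**Theorem 1** (Recovery from noise). *Suppose Assumptions 1 and 2 hold. For every $\eta\in(0,1)$ there is $C$, depending only on $\eta$ and the model constants, such that whenever $\min\{T,n\}\ge C$,*
$$
\mathbb P\big(\delta^2(\hat\beta^{\rm ch})\le C\,r_K(T,n)\big)\ge1-\eta.
$$

**Theorem 2** (Limit to learning). *Consider the Gaussian case of Design A, so that $n=s^2P$. There is $c>0$, depending only on $K$ and $\rho$, such that the following hold for all $T,P,s$ and every estimator $\hat\beta$, possibly randomized.*

*(1) Let $\mu=(1/2,0,\dots,0)^\top$, and let the estimator know all parameters. With probability at least $1/4$,*
$$
\delta^2(\hat\beta)\ge c\min\{1,1/n\}\ \text{ if }K=1,\qquad \delta^2(\hat\beta)\ge c\min\{1,1/\sqrt n\}\ \text{ if }K\ge2.
$$

*(2) If $\mu$ is unknown, there is $\mu$ with $\|\mu\|\le1/2$ for which $\delta^2(\hat\beta)\ge c/T$ with probability at least $1/4$.*

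Together, the theorems identify $r_K(T,n)$ as the minimax rate in probability for Design A.

We now return to Design B. A rule that chooses stock weights $w\in\mathbb R^N$ reports $\hat M=1-w^\top R_{T+1}$, and its error $\delta^2$ is defined by the first line of (2). Let $\mathcal G$ be the class of measurable functions $g$ with
$$
\tfrac12I_K\preceq\mathbb E\,gg^\top\preceq2I_K,\qquad \mathbb E\,e^{\|g(Z_{i,t})\|}\le2\,\mathbb E\,e^{\|\mathcal N(0,I_K)\|}.
$$

**Corollary 1** (Noise factors are minimax optimal). *Consider Design B under Assumption 1, with $g\in\mathcal G$ in place of the normalization $\mathbb E\,gg^\top=I_K$.*

*(1) If $P\ge N$, the conclusion of Theorem 1 holds with $n=s^2N$, uniformly over $g\in\mathcal G$.*

*(2) Take any rule that chooses stock weights from all past stock returns and all past and current characteristics. There are $g\in\mathcal G$ and Gaussian shocks with $\|\mu\|\le1/2$ for which $\delta^2\ge c\,r_K(T,s^2N)$ with probability at least $1/5$.*

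*The constants may depend on $K$, the $\pi_j$, and the bounds on the shocks and features. They do not depend on the dimension or the distribution of the characteristics.*

### 3.2 Interpretations of the Main Results

**Why recovery is possible.** Holding last month's winning factors gives an exposure close to $s\rho f_T$ in the coming month. That exposure is random, but the Gram matrix measures it. Portfolios formed on several past months span all $K$ priced shocks, and their idiosyncratic risk diversifies away. The remaining task is to locate the risk premium $\mu$ relative to the recent shocks.

**Why a square root appears.** Locating $\mu$ requires averaging shocks from many months in a common coordinate system. Each link in the chain adds a rotation error of variance about $1/n$. Averaging over $W$ months therefore incurs a sampling error of $1/W$ and a rotation error of $W/n$. These balance at $W=\sqrt n$.

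Theorem 2 shows that no method avoids this trade-off. Rotating the shocks gradually through an angle $\vartheta$ over the last $W$ months changes the joint law of shocks and data by a relative entropy of order at most $\vartheta^2(W+n/W)$. An angle of order $n^{-1/4}$ is thus undetectable, yet it changes the optimal portfolio by the same order.

**Why one shock is different.** When $K=1$, the only orthogonal transformations are $\pm1$. With high probability every link is aligned exactly, and no error accumulates.

## 4 Applications of Pricing Error Bounds

Throughout this section we consider the Gaussian case of Design A.

### 4.1 Role of Noise Factors

Let $s=1$ and $K\ge2$. The minimax error is of order $1/T+1/\sqrt P$. At the interpolation threshold $P\asymp T$ it is of order $T^{-1/2}$, and it reaches the parametric order $1/T$ only when $P\gtrsim T^2$.

The best attainable performance therefore keeps improving long after $P$ passes $T$. This happens in an economy with as few as two priced shocks, in which no added factor has a risk premium.

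### 4.2 Role of Weak Factors

Let $S=sP$ be the aggregate strength of the loadings. For $K\ge2$, the minimax error is of order
$$
\min\{1,\ 1/T+\sqrt P/S\}.
$$
Individually negligible exposures can thus be priced, provided that $S/\sqrt P\to\infty$. If $S\lesssim\sqrt P$, the error stays bounded away from zero with probability at least $1/4$, however long the sample is. The same threshold holds for $K=1$.

### 4.3 Ridge

Let $\mathbb F=[F_1,\dots,F_T]^\top$, and consider the ridge estimator
$$
\hat\beta^{\rm ridge}=\mathbb F^\top(\mathbb F\mathbb F^\top+PzI_T)^{-1}\mathbf 1.
$$
The range $z>-1$ includes every negative penalty that stops short of cancelling the idiosyncratic variance. Let $\delta^2_{T,z}$ be the almost sure limit of its pricing error as $P\to\infty$.

**Proposition 2.** *Let $s=1$, $K\ge2$ and $\mu\ne0$. There is $c>0$, depending only on $K$, $\rho$ and $\mu$, such that for all $T\ge2$ and $z>-1$,*
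$$
\max\big\{\mathbb P(\delta^2_{T-1,z}\ge c),\ \mathbb P(\delta^2_{T,z}\ge c)\big\}\ge1/4.
$$

In the same limit, the chained estimator has error of order $1/T$. A failure of ridge regression on a set of factors therefore does not show that those factors are uninformative.

## 5 Discussions

Factors that look like noise by their means and covariances can determine the conditional SDF when their loadings persist. Under our assumptions, the price of not observing the loadings is a term of order $1/\sqrt n$ when $K\ge2$, and no amount of history removes it.

The results have several limits.

- The number of priced shocks is fixed, and their loadings have comparable strength.
- The estimator takes $K$ and $n$ as inputs.
- The constants are not optimized and grow rapidly with $K$ and $1/\rho$. We offer no empirical evidence on finite-sample performance.
- Assumption 2 requires a common autocorrelation across the $K$ loadings. Design B obtains it even when characteristics have different persistence. However, it does so only in the limit $\gamma\to\infty$, and only for characteristics that stay exactly constant between updates.

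Finite frequencies, continuously moving characteristics and time-varying prices of risk remain open.

## References

Emmanuel Abbe, Laurent Massoulié, Andrea Montanari, Allan Sly, and Nikhil Srivastava. Group Synchronization on Grids. *Mathematical Statistics and Learning*, 1, 2018.

T. W. Anderson and Herman Rubin. Statistical Inference in Factor Analysis. *Proceedings of the Third Berkeley Symposium*, 5, 1956.

Brandon Bates, Mikkel Plagborg-Møller, James Stock, and Mark Watson. Consistent Factor Estimation in Dynamic Factor Models with Structural Instability. *Journal of Econometrics*, 177, 2013.

William Bishop and Byron Yu. Deterministic Symmetric Positive Semidefinite Matrix Completion. *Advances in Neural Information Processing Systems*, 27, 2014.

Gregory Connor and Robert Korajczyk. Performance Measurement with the Arbitrage Pricing Theory. *Journal of Financial Economics*, 15, 1986.

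Yu. A. Davydov. Convergence of Distributions Generated by Stationary Stochastic Processes. *Theory of Probability and Its Applications*, 13, 1968.

Antoine Didisheim, Shikun Ke, Bryan Kelly, and Semyon Malamud. APT or "AIPT"? The Surprising Dominance of Large Factor Models. NBER Working Paper 33012, 2024.

Jianqing Fan and Yuan Liao. Learning Latent Factors from Diversified Projections and Its Applications to Over-Estimated and Weak Factors. *Journal of the American Statistical Association*, 117, 2022.

Lars Peter Hansen and Ravi Jagannathan. Assessing Specification Errors in Stochastic Discount Factor Models. *The Journal of Finance*, 52, 1997.

Bryan Kelly, Boris Kuznetsov, Semyon Malamud, Teng Andrea Xu, and Y. Zhang. Large and Deep Factor Models. arXiv:2402.06635, 2026 version.

Bryan Kelly, Seth Pruitt, and Yinan Su. Characteristics Are Covariances: A Unified Model of Risk and Return. *Journal of Financial Economics*, 134, 2019.

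Dmitry Kobak, Jonathan Lomond, and Benoit Sanchez. The Optimal Ridge Penalty for Real-world High-dimensional Data Can Be Zero or Negative Due to the Implicit Ridge Regularization. *Journal of Machine Learning Research*, 21, 2020.

N. David Mermin and Herbert Wagner. Absence of Ferromagnetism or Antiferromagnetism in One- or Two-Dimensional Isotropic Heisenberg Models. *Physical Review Letters*, 17, 1966.

Jakob Mikkelsen, Eric Hillebrand, and Giovanni Urga. Consistent Estimation of Time-Varying Loadings in High-Dimensional Factor Models. *Journal of Econometrics*, 208, 2019.

Stefan Nagel. Seemingly Virtuous Complexity in Return Prediction. NBER Working Paper 34104, 2025.

Charles-Edouard Pfister. On the Symmetry of the Gibbs States in Two Dimensional Lattice Systems. *Communications in Mathematical Physics*, 79, 1981.

Liangjun Su and Xia Wang. On Time-Varying Factor Models: Estimation and Testing. *Journal of Econometrics*, 198, 2017.

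Alexander Tsigler and Peter Bartlett. Benign Overfitting in Ridge Regression. *Journal of Machine Learning Research*, 24, 2023.

Xin Xiong. What Do Large Factor Models Learn? Self-Induced Regularization, Cost of Overfitting, and Self-Adaptivity. Working paper, MIT Sloan, 2026.

Paolo Zaffaroni. Factor Models for Conditional Asset Pricing. *Journal of Political Economy*, 2025.

Peng Zhao. Beyond Negative-Ridge Endpoints: Mixed-Sign Spectral Regularization via Negative-Shifted Gradient Descent. arXiv:2607.22474, 2026.

# Appendix

## A Proof of Proposition 1

We use two standard inequalities.

- *Marcinkiewicz–Zygmund.* For $q\ge2$, an average of $k$ i.i.d. centered variables $V_i$ has $L^q$ norm at most $C_qk^{-1/2}\|V_1\|_q$.
- *Davydov (1968).* If $V$ and $V'$ are measurable with respect to $\sigma$-fields with strong mixing coefficient $\alpha$, then $|\operatorname{Cov}(V,V')|\le C\alpha^{1/2}\|V\|_4\|V'\|_4$.

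**Design A.** The matrix $\Xi_{t\tau}$ is an average of $P$ i.i.d. centered matrices. The two inequalities give conditions (i) and (ii), respectively.

**Design B.** Put $y_{i,t}=(g(Z_{i,t})^\top,\varepsilon_{i,t})^\top$. Row $p$ of $Y_t$ is $N^{-1/2}\sum_i\phi_p(Z_{i,t})y_{i,t}^\top$. Let $Q^p_{t\tau}$ be the outer product of row $p$ at dates $t$ and $\tau$.

Almost surely, different stocks never share a characteristic vector, and no stock returns to an earlier one. Given the panel, the $Q^p_{t\tau}$ are therefore i.i.d. across $p$, with mean
$$
\bar Q_{t\tau}=N^{-1}\sum_i\mathbf 1\{Z_{i,t}=Z_{i,\tau}\}\,y_{i,t}y_{i,\tau}^\top.
$$
Updates are independent of current values, so $\mathbb E\bar Q_{t\tau}=\rho^{|t-\tau|}\operatorname{diag}(I_K,0)$ for $t\ne\tau$.

The processes $v_{i,t}=\phi_1(Z_{i,t})y_{i,t}$ are centered and i.i.d. across $i$. Hence all moments of $Q^1_{t\tau}$ are bounded. Applying the first inequality over $p$ given the panel, and then over $i$, yields
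$$
\|\Xi_{t\tau}\|_q\lesssim P^{-1/2}+N^{-1/2}.
$$

For (ii), use a prime to denote an entry at the second pair of dates. The law of total covariance gives
$$
\operatorname{Cov}(\Xi,\Xi')=P^{-1}\operatorname{Cov}(Q^1,Q^{1\prime})+(1-P^{-1})\operatorname{Cov}(\bar Q,\bar Q').
$$
If $a,b,c,d$ are the relevant coordinates of $v_{1,t},v_{1,\tau},v_{1,t'},v_{1,\tau'}$, then
$$
\operatorname{Cov}(Q^1,Q^{1\prime})=N^{-1}\operatorname{Cov}(ab,cd)+(1-N^{-1})\big(\mathbb E[ac]\,\mathbb E[bd]+\mathbb E[ad]\,\mathbb E[bc]\big).
$$
A stock's process forgets its past once every group has been redrawn. Its mixing coefficient at gap $h$ is therefore at most $\sum_j(1-\pi_j)^h$. By Davydov's inequality, the last display decays geometrically in $h$. So does $N\operatorname{Cov}(\bar Q,\bar Q')$. This proves (ii).

In both designs $\mathbb E[u_{T+1}\mid\mathcal I_T]=0$. The rows of $Y_t$ are centered, identically distributed, mutually uncorrelated and independent of $x_t$. This gives the stated moments of $F_t$.

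**The RFF limit.** Order the distinct characteristic vectors $z_1,\dots,z_k$ of a finite panel by first appearance. Each contains a group drawn from a nonatomic law independently of the earlier vectors. So almost surely $\sum_lk_lz_l\ne0$ for every nonzero integer vector $(k_l)$. It follows that
$$
\mathbb E_\omega\exp\Big(\mathrm i\gamma\,\omega^\top\sum_lk_lz_l\Big)=\exp\Big(-\tfrac{\gamma^2}2\Big\|\sum_lk_lz_l\Big\|^2\Big)\to0\qquad(\gamma\to\infty).
$$
The phases $\gamma\,\omega^\top z_l$ modulo $2\pi$ thus converge in law to independent uniform variables. $\square$

## B Proof of Theorem 1

### B.1 Definitions

Dividing every $F_t$ by $\sqrt s$ leaves $\hat\beta^{{\rm ch}\top}F_{T+1}$ unchanged. It replaces $u_t$ by $u_t/\sqrt s$, which multiplies each entry of $\Xi_{t\tau}$ by at most $1/s$. We may therefore assume $s=1$ and $\bar P=n$. Then
$$
G_{t\tau}=\rho^{|t-\tau|}f_t^\top f_\tau+x_t^\top\Xi_{t\tau}x_\tau,\qquad t\ne\tau. \tag{3}
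$$

We write $V=O_P(r)$ if, for every $\eta>0$, there is $C$ such that $\mathbb P(\|V\|>Cr)\le\eta$ whenever $\min\{T,n\}\ge C$. Here $C$ depends only on $\eta$ and the model constants.

Let $\Phi_j$ be the $L\times K$ matrix with rows $f_t^\top$, $t\in I_j$. Put $\mathcal W_j=I_j\cup\dots\cup I_{j+3}$ and
$$
\kappa_j=\max\Big\{1,\ \Big(\sum_{t\in\mathcal W_j}\|x_t\|^2\Big)^{1/2},\ \max_{j\le k\le j+3}\frac1{\sigma_{\min}(\Phi_k)}\Big\},\qquad \chi_j=\max_{t\ne\tau\in\mathcal W_j}\|\Xi_{t\tau}\|,
$$
where $\sigma_{\min}$ is the $K$-th singular value. The $\chi_j$ are independent of $(x_t)$, and $\|\chi_j\|_q\lesssim n^{-1/2}$ for each fixed $q$.

### B.2 Three Lemmas

Let $\mathcal D_j$ collect the deviations $H_{kl}-\Phi_k\Phi_l^\top$ for distinct $k,l\in\{j,\dots,j+3\}$. Let $\|\mathcal D_j\|$ be their largest operator norm.

**Lemma 1** (Local expansion). *There is an absolute constant $q_0\ge1$ with the following property. If $\|\mathcal D_j\|\le(2\kappa_j)^{-q_0}$, then $U_j$, $U_{j+1}$ and $O_j$ are well defined. The $U_j$ can be chosen, by one rule for all $j$, so that*
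$$
\|U_j-\Phi_j\|\le(2\kappa_j)^{q_0}\|\mathcal D_j\|,\qquad \|O_j-I-\Lambda_j(\mathcal D_j)\|\le(2\kappa_j)^{q_0}\|\mathcal D_j\|^2.
$$
*Here $\Lambda_j$ is linear, depends only on $\Phi_j,\dots,\Phi_{j+3}$, and has norm at most $(2\kappa_j)^{q_0}$.*

*Proof.* Write $\kappa=\kappa_j$, and choose
$$
U_k=[\Gamma_k]_K\Phi_k\big(\Phi_k^\top[\Gamma_k]_K\Phi_k\big)^{-1/2}.
$$
This satisfies $U_kU_k^\top=[\Gamma_k]_K$ whenever $[\Gamma_k]_K$ is positive semidefinite and the inverse exists. At $\mathcal D_j=0$, direct multiplication gives $\Gamma_k=\Phi_k\Phi_k^\top$ and $U_k=\Phi_k$ for $k=j,j+1$, and $O_j=I$.

These quantities are built from $\mathcal D_j$ by a fixed number of sums, products, transposes and matrix functions $A\mapsto\psi(A)$. Each $\psi$ vanishes near $0$ and equals $1$, $1/x$ or $x^{-1/2}$ near $[\kappa^{-4},\kappa^4]$. For example, $[H]_K^\dagger=\psi(H^\top H)H^\top$ with the second choice, and $[\Gamma]_K=\Gamma\psi(\Gamma)$ with the first. At $\mathcal D_j=0$, every argument $A$ is symmetric with spectrum in $\{0\}\cup[\kappa^{-4},\kappa^4]$.

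Represent $\psi(A)$ by the Cauchy integral along the contour at distance $\kappa^{-4}/2$ from that interval. For complex perturbations of $A$ of norm at most $\kappa^{-4}/4$, the resolvent on this contour has norm at most $4\kappa^4$. So $\psi(A)$ is holomorphic on that ball and is bounded there by an absolute power of $2\kappa$. For real symmetric perturbations, Weyl's inequality shows that the contour encloses exactly the top $K$ eigenvalues.

By Cauchy's estimates, each such map is Lipschitz on the half-ball, with a constant that is again an absolute power of $2\kappa$. Composing a fixed number of them, we find that $U_j$, $U_{j+1}$ and $O_j$ are holomorphic in $\mathcal D_j$, and bounded by $(2\kappa)^{q}$, on a ball of radius $(2\kappa)^{-q}$. The exponent $q$ is absolute. Cauchy's estimates for the first two derivatives finish the proof. $\square$

We now fix $\ell_0=8q_0+17$.

**Lemma 2** (Conditioning). *We have $\mathbb E\kappa_j^q\lesssim1$ for $q\le8(q_0+2)$.*

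*Proof.* Let $A$ be a $K\times K$ matrix whose rows are independent copies of $f_t^\top$. Let $d_i$ be the distance from row $i$ to the span of the other rows. Then $\|A^{-1}\|_F^2=\sum_id_i^{-2}$, so $\sigma_{\min}(A)\le y$ forces $d_i\le\sqrt Ky$ for some $i$. By Assumption 1, this has probability at most $c_0K^{3/2}y$.

The matrix $\Phi_k$ contains $\ell_0$ independent copies of $A$. Hence
$$
\mathbb P(\sigma_{\min}(\Phi_k)\le y)\le(c_0K^{3/2}y)^{\ell_0}.
$$
The claim follows from this and the moment bounds on $x_t$. $\square$

**Lemma 3** (Linear statistics). *Let $V_j$ be a linear combination of the entries of $\Xi_{t\tau}$, $t\ne\tau\in\mathcal W_j$. Suppose its coefficients are functions of $(x_t)$ bounded by $A_j$, where $\mathbb EA_j^2\lesssim1$. Then $\mathbb E(\sum_{j\le k}V_j)^2\lesssim k/n$ for every $k$.*

*Proof.* Condition on $(x_t)$. By Assumption 2, the conditional second moment is at most a constant times $n^{-1}\sum_{j,l\le k}\varrho^{|j-l|}A_jA_l$. Take expectations and sum the geometric series. $\square$

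### B.3 Estimating the Persistence

First drop the error term in (3). Every entry of the matrix defining $D_j$ has $t_a>\tau_b$, except the $(0,0)$ entry, where $\tau_0=t_0+1$. Multiplying that entry by $\rho^{-2}$ produces the matrix $(\rho^{t_a-\tau_b}f_{t_a}^\top f_{\tau_b})_{a,b}$. This matrix has rank at most $K$, so its determinant vanishes. Denoting noise-free values by a superscript $\circ$, we obtain
$$
D_j^\circ=(1-\rho^{-2})C_j^\circ.
$$

The polynomial $C_j\big(D_j-(1-\rho^{-2})C_j\big)$ in the entries of $G$ therefore vanishes at the noise-free values. Its Taylor expansion consists of a linear term covered by Lemma 3 and a remainder with $L^1$ norm $\lesssim1/n$. Its average over $j\le m$ is thus $O_P((mn)^{-1/2}+n^{-1})$.

The variables $C_j^\circ$ are i.i.d. and have bounded moments. Moreover,
$$
\mathbb E(C_j^\circ)^2=\rho^{k}\operatorname{tr}(\Psi^2)\,(K!\det\Psi)^2\gtrsim1,
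$$
where the integer $k$ depends only on $K$. Hence $m^{-1}\sum_jC_j^2=\mathbb E(C_1^\circ)^2+O_P(m^{-1/2}+n^{-1/2})$. It follows that
$$
\hat\rho-\rho=O_P\big((mn)^{-1/2}+n^{-1}\big). \tag{4}
$$

### B.4 Controlling the Accumulated Rotation

Suppose $|\hat\rho-\rho|\le\rho/2$ and $\chi_j\le1$. By (3), the entries of $\mathcal D_j$ are
$$
\rho^{-|t-\tau|}x_t^\top\Xi_{t\tau}x_\tau+O(\kappa_j^2|\hat\rho-\rho|). \tag{5}
$$
In particular, $\|\mathcal D_j\|\lesssim\kappa_j^2(\chi_j+|\hat\rho-\rho|)$.

Lemma 2 and a union bound give
$$
\max_{j\le m}\kappa_j^{q_0+2}=O_P(m^{1/8}),\qquad \max_{j\le m}\chi_j=O_P(m^{1/8}n^{-1/2}).
$$
Since $m\le2n$, the hypothesis of Lemma 1 holds for all $j\le m$ with probability tending to one. We work on that event. Lemmas 1 and 2, together with (4), give
$$
\frac1m\sum_{j\le m}\|U_j-\Phi_j\|^2=O_P(1/n),\qquad \frac1m\sum_{j<m}\|O_j-I\|^2=O_P(1/n). \tag{6}
$$

**The case $K=1$.** Each $O_j$ belongs to $\{-1,1\}$. The bounds above make $\max_j|O_j-1|$ tend to zero in probability. So with probability tending to one, $\Pi_j=1$ for all $j$.

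**The case $K\ge2$.** Now $m\le2\sqrt n$. Write $O_j-I=\xi_j+\zeta_j$, where $\xi_j$ is $\Lambda_j$ applied to the first term of (5). By Lemma 1,
$$\|\zeta_j\|\lesssim\kappa_j^{q_0+4}\big(|\hat\rho-\rho|+\chi_j^2\big).
$$
By (4), $\sum_{j<m}\|\zeta_j\|=O_P(\sqrt{m/n})$. Lemma 3 applies to each entry of $\xi_j$, so $\mathbb E\|\sum_{k<j}\xi_k\|^2\lesssim m/n$ for all $j\le m$. The partial sums $S_j=\sum_{k<j}(O_k-I)$ therefore satisfy
$$
\frac1m\sum_{j\le m}\|S_j\|^2=O_P(m/n). \tag{7}
$$

Since $\Pi_{k+1}-\Pi_k=\Pi_k(O_k-I)$, summation by parts gives
$$
\Pi_j-I=\sum_{k<j}\Pi_k(S_{k+1}-S_k)=\Pi_jS_j-\sum_{k<j}\Pi_k(O_k-I)S_{k+1}.
$$
The $\Pi_k$ are orthogonal. By Cauchy–Schwarz,
$$
\|\Pi_j-I\|^2\le2\|S_j\|^2+2\Big(\sum_{k<m}\|O_k-I\|^2\Big)\Big(\sum_{k\le m}\|S_k\|^2\Big).
$$
Using (6), (7) and $m^2\le4n$, we conclude that
$$
\frac1m\sum_{j\le m}\|\Pi_j-I\|^2=O_P\Big(\frac mn+\frac{m^3}{n^2}\Big)=O_P(m/n). \tag{8}
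$$

### B.5 Final Step

Put $d=0$ if $K=1$, and $d=\sqrt{m/n}$ if $K\ge2$. We have
$$
X_j^\top X_j=\Pi_jU_j^\top U_j\Pi_j^\top,\qquad X_j^\top\mathbf 1=\Pi_jU_j^\top\mathbf 1.
$$
Also $m^{-1}\sum_j\|\Phi_j\|^4=O_P(1)$. By (6), (8) and Cauchy–Schwarz, the averages of these two quantities differ from the averages of $\Phi_j^\top\Phi_j$ and $\Phi_j^\top\mathbf 1$ by $O_P(n^{-1/2}+d)$. The latter differ from $L\Psi$ and $L\mu$ by $O_P(m^{-1/2})$. Hence
$$
\hat\theta-\theta^*=O_P(m^{-1/2}+n^{-1/2}+d).
$$

By (3), the out-of-sample return is
$$
\hat\beta^{{\rm ch}\top}F_{T+1}=\Big(\sum_{t\in I_1}a_t\rho^{T+1-t}f_t\Big)^\top f_{T+1}+\sum_{t\in I_1}a_t\,x_t^\top\Xi_{t,T+1}x_{T+1}.
$$
We have $\kappa_1=O_P(1)$, $X_1-\Phi_1=O_P(n^{-1/2})$ and $\hat\rho-\rho=O_P(n^{-1/2})$. So $a=O_P(1)$, and the vector in parentheses equals $\hat\theta+O_P(n^{-1/2})$.

The last sum has conditional second moment at most a constant times
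$$
\|a\|^2\kappa_1^2\sum_{t\in I_1}\mathbb E\big[\|\Xi_{t,T+1}\|^2\mid\mathcal I_T\big]=O_P(1/n).
$$
Therefore $\delta^2(\hat\beta^{\rm ch})=O_P(1/m+1/n+d^2)$. Substituting the definition of $m$ proves the theorem. $\square$

## C Proof of Theorem 2

### C.1 A Gaussian Model with Side Information

We prove a slightly more general statement, which is needed for Corollary 1. The estimator may observe side information $\mathcal Z$ that is independent of the shocks $f$ and $u$ and includes any randomization. Given $\mathcal Z$, the rows of $B$ are independent centered Gaussian processes with
$$
\operatorname{Cov}(b_{p,t},b_{p,\tau}\mid\mathcal Z)=c_p(t,\tau)I_K,\qquad c_p(t,t)=1,\qquad \mathbb E\,c_p(t,\tau)^2\le\rho^{|t-\tau|}. \tag{9}
$$
Design A corresponds to $c_p(t,\tau)=\rho^{|t-\tau|}$. In this appendix, constants depend only on $K$ and $\rho$.

Let $e=\sqrt s\,B_{T+1}^\top\hat\beta$. Since $\Psi\succeq I$, (2) gives
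$$
\delta^2\ge\|e-\theta^*\|^2+\|\hat\beta\|^2. \tag{10}
$$

Write $f=(f_t)_{t=1}^T$. Given $(f,\mathcal Z)$, the series $F^p=(F_{p,t})_{t=1}^T$ are independent $\mathcal N(0,\Sigma_p)$, where
$$
\Sigma_p=I_T+s\big(c_p(t,\tau)f_t^\top f_\tau\big)_{t,\tau}.
$$
Let $J_p$ be the $T\times K$ matrix with rows $c_p(t,T+1)f_t^\top$. Given also $\mathbb F$, the vector $b_{p,T+1}$ has mean
$$
\bar b_p(f,\mathbb F)=\sqrt s\,J_p^\top\Sigma_p^{-1}F^p
$$
and covariance $I-sJ_p^\top\Sigma_p^{-1}J_p$. This covariance is positive semidefinite and $\Sigma_p\succeq I$, so
$$
\|\sqrt s\,J_p^\top\Sigma_p^{-1}\|\le1. \tag{11}
$$

Put $\bar e(f,\mathbb F)=\sqrt s\sum_p\hat\beta_p\bar b_p(f,\mathbb F)$. The conditional second moment of $e-\bar e$ is at most $K\|\hat\beta\|^2$. Thus, with probability at least $0.99$,
$$
\|e-\bar e\|\le10\sqrt K\,\|\hat\beta\|. \tag{12}
$$

### C.2 The Terms $1/T$ and $1/n$

For part (2), let $\mu$ lie on the first axis, with first coordinate $1/2$ or $1/2-1/(4\sqrt T)$. The two values of $\theta^*=\mu/(1+\|\mu\|^2)$ are at least $0.1/\sqrt T$ apart.

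The two joint laws of $f$ and the other primitives that determine $e$ have relative entropy $1/32$. By Pinsker's inequality, their total variation distance is at most $1/8$. The two events $\{\|e-\theta^*\|<0.05/\sqrt T\}$ are disjoint. So one of them fails with probability at least $7/16$ under its own parameter. Part (2) follows from (10).

For part (1), we have $\|\theta^*\|=2/5$. By (9),
$$
\mathbb E\|\bar b_p\|^2\le s\,\mathbb E\|J_p\|_F^2\lesssim s.
$$
By Cauchy–Schwarz and Markov's inequality, $\|\bar e\|\lesssim\sqrt n\,\|\hat\beta\|$ with probability at least $0.99$. Combining this with (10) and (12), we get
$$
2/5\le\|e-\theta^*\|+\|e\|\lesssim(1+\sqrt n)\,\delta
$$
with probability at least $0.98$. This proves part (1) when $K=1$, and also when $n\le1$.

### C.3 The Term $1/\sqrt n$

Let $K\ge2$ and $n\ge1$. Put $W=\lceil\sqrt n\rceil$ and $\vartheta^2=c_2/\sqrt n$, where $c_2\le1$ is chosen below. Define
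$$
\vartheta_t=\vartheta\,\Big(1-\frac{T+1-t}W\Big)_+.
$$
Let $\mathsf R_t$ rotate the first two coordinates by the angle $\vartheta_t$, and let $\mathsf R=\mathsf R_{T+1}$. Put $f_t'=\mathsf R_tf_t$. Primes on $\Sigma_p$ and $J_p$ mean that $f$ is replaced by $f'$.

**Step 1: the rotation is hard to detect.** The $(t,\tau)$ entry of $\Sigma_p-\Sigma_p'$ has absolute value at most
$$
s\,|c_p(t,\tau)|\,|\vartheta_t-\vartheta_\tau|\,\|f_t\|\,\|f_\tau\|.
$$
For each lag $l$, Cauchy–Schwarz gives
$$
\sum_t(\vartheta_{t+l}-\vartheta_t)^2\le l^2\sum_t(\vartheta_{t+1}-\vartheta_t)^2\le l^2\vartheta^2/W.
$$
By (9),
$$
\sum_p\mathbb E\|\Sigma_p-\Sigma_p'\|_F^2\lesssim n\vartheta^2/W. \tag{13}
$$

For $\Sigma,\Sigma'\succeq I$, the two relative entropies between $\mathcal N(0,\Sigma)$ and $\mathcal N(0,\Sigma')$ sum to
$$
\tfrac12\operatorname{tr}\big[\Sigma'^{-1}(\Sigma-\Sigma')\Sigma^{-1}(\Sigma-\Sigma')\big]\le\tfrac12\|\Sigma-\Sigma'\|_F^2.
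$$
The laws of $f'$ and $f$ have relative entropy $\frac12\sum_t\|\mathsf R_t\mu-\mu\|^2\le W\vartheta^2$.

By the chain rule, the laws of $(f',\mathbb F,\mathcal Z)$ and $(f,\mathbb F,\mathcal Z)$ have relative entropy
$$
\lesssim\vartheta^2(W+n/W)\lesssim c_2.
$$
Choose $c_2$ so that their total variation distance is at most $0.1$.

**Step 2: the rotation moves the exposure.** Put $\tilde J_p=J_p'\mathsf R$. Since $|\vartheta-\vartheta_t|\le\vartheta(T+1-t)/W$, (9) gives $\mathbb E\|\tilde J_p-J_p\|_F^2\lesssim\vartheta^2/W^2$. We have the identity
$$
\mathsf R^\top\bar b_p(f',\mathbb F)-\bar b_p(f,\mathbb F)=\sqrt s\,\Big[(\tilde J_p-J_p)^\top+\tilde J_p^\top\Sigma_p'^{-1}(\Sigma_p-\Sigma_p')\Big]\Sigma_p^{-1}F^p.
$$
Given $(f,\mathcal Z)$, the vector $\Sigma_p^{-1}F^p$ is centered with covariance $\Sigma_p^{-1}\preceq I$. Applying (11) at $f'$, and then (13), we obtain
$$
s\sum_p\mathbb E\big\|\mathsf R^\top\bar b_p(f',\mathbb F)-\bar b_p(f,\mathbb F)\big\|^2\lesssim\frac{n\vartheta^2}{W^2}+\frac{sn\vartheta^2}W\lesssim1.
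$$
By Cauchy–Schwarz and Markov's inequality, with probability at least $0.99$,
$$
\|\mathsf R^\top\bar e(f',\mathbb F)-\bar e(f,\mathbb F)\|\lesssim\|\hat\beta\|. \tag{14}
$$

**Step 3: conclusion.** Suppose $\mathbb P(\delta\le\delta_0)>3/4$. By (10) and (12), the event
$$
\big\{\|\hat\beta\|\le\delta_0,\ \ \|\bar e(f,\mathbb F)-\theta^*\|\le(1+10\sqrt K)\,\delta_0\big\}
$$
has probability at least $0.74$. By Step 1, the same event with $f'$ in place of $f$ has probability at least $0.64$.

These two events and (14) therefore hold simultaneously with positive probability. On their intersection, the triangle inequality gives $\|\mathsf R^\top\theta^*-\theta^*\|\lesssim\delta_0$. But $\theta^*$ lies in the plane of rotation, so the left side equals $\frac45\sin(\vartheta/2)$. Hence $\delta_0^2\gtrsim\vartheta^2\asymp1/\sqrt n$. $\square$

## D Proof of Corollary 1

**Part (1).** Put $V=\mathbb E\,gg^\top$, and replace $g$ by $V^{-1/2}g$ and $f_t$ by $V^{1/2}f_t$. Returns and $M^*$ are unchanged. The model constants change by factors that are bounded uniformly over $\mathcal G$. Now apply Proposition 1 and Theorem 1.

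**Part (2).** Take $\sigma_t=1$, $\varepsilon_{i,t}\sim\mathcal N(0,1)$ and $f_t\sim\mathcal N(\mu,I_K)$. First suppose that each distinct characteristic vector receives an independent $\mathcal N(0,I_K)$ beta. This is the model of Appendix C.1, with the $N$ stocks as the assets, the characteristics as side information, and $c_i(t,\tau)=\mathbf 1\{Z_{i,t}=Z_{i,\tau}\}$. Condition (9) holds. So for some $\mu$ with $\|\mu\|\le1/2$, we have $\delta^2\ge c\,r_K(T,s^2N)$ with probability at least $1/4$.

To obtain a measurable $g$, take nested finite Borel partitions of the characteristic space that separate points. For each partition, let $g$ be constant on cells, with independent $\mathcal N(0,I_K)$ values.

As the partition is refined, the distinct vectors among the $N(T+1)$ observed ones fall in distinct cells with probability tending to one. On that event, the model coincides with the preceding one. The largest cell probability tends to zero because the law of $Z_{i,t}$ is nonatomic. By Chebyshev's inequality, $g\in\mathcal G$ with probability tending to one.

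For a sufficiently fine partition, the event $\{g\in\mathcal G,\ \delta^2\ge c\,r_K(T,s^2N)\}$ thus has probability above $1/5$. Averaging over $g$ yields a fixed $g\in\mathcal G$ with the required property. $\square$

## E Proof of Proposition 2

As $P\to\infty$, the law of large numbers shows that $G+zI$ converges to
$$
A_T=(\rho^{|t-\tau|}f_t^\top f_\tau)_{t,\tau\le T}+(1+z)I_T\succ0.
$$
Moreover, $\|\hat\beta^{\rm ridge}\|\to0$, and $B_{T+1}^\top\hat\beta^{\rm ridge}$ converges to
$$
e_T=\sum_{t\le T}\rho^{T+1-t}\alpha_tf_t,\qquad \alpha=A_T^{-1}\mathbf 1.
$$
Hence $\delta^2_{T,z}=\|e_T-\theta^*\|_\Psi^2\ge\|e_T-\theta^*\|^2$.

Let $J$ have rows $\rho^{T-t}f_t^\top$ for $t<T$. The first $T-1$ equations of $A_T\alpha=\mathbf 1$ give $(\alpha_t)_{t<T}=A_{T-1}^{-1}(\mathbf 1-\alpha_TJf_T)$. Therefore
$$
e_T=\rho\,e_{T-1}+\rho\,\alpha_TVf_T,\qquad V=I-J^\top A_{T-1}^{-1}J.
$$
Given $f$, the covariance matrix of $\big((b_{1,t}^\top f_t)_{t<T},\,b_{1,T-1}\big)$ is positive semidefinite, and its off-diagonal block is $J/\rho$. Taking a Schur complement gives $(1-\rho^2)I\preceq V\preceq I$.

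Suppose $e_{T-1}$ and $e_T$ are both within $\epsilon$ of $\theta^*$. Then $\rho\,\alpha_TVf_T$ is within $2\epsilon$ of $(1-\rho)\theta^*\ne0$. So $f_T$ makes an angle of at most $C\epsilon$ with the line through $V^{-1}\theta^*$, where $C$ depends only on $\rho$ and $\mu$.

This line is independent of the Gaussian vector $f_T$, and $K\ge2$. For $\epsilon$ small enough, depending only on $K$, $\rho$ and $\mu$, the event has probability at most $1/2$. Hence one of $\|e_{T-1}-\theta^*\|$ and $\|e_T-\theta^*\|$ exceeds $\epsilon$ with probability at least $1/4$. $\square$
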